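# RATE AND BREAKDOWN OF THE LAST ITERATE OF CLIPPED SGD UNDER A MISSPECIFIED TAIL INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a fixed horizon-free schedule for Clipped-SGD when the noise has fewer moments than the schedule was tuned for. The problems are unconstrained, smooth and convex, and last-iterate rates are measured at confidence $1-K^{-3}$. If a deterministic schedule has rate exponent $r>0$ under finite variance, we prove that its exponent under finite $\alpha$-th moments is at most $\min\{r,(\alpha-1)(2-3r)-r\}$. The clipping rule of Chezhegov et al. (2026), with a suitable step-size decay, attains this bound for all $\alpha\in(1,2]$ at once. When the bound is negative, the error tends to infinity almost surely on one explicit function of two variables, with additive noise whose law depends only on $\alpha$. For example, their $K^{-1/3}$ schedule has error $K^{4/3-\alpha+o(1)}$ on this instance when $1<\alpha<5/3$. For uniformly integrable noise, we also determine the exact worst-case limiting error of their method on every smooth convex function with a minimizer.

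## 1 INTRODUCTION

Gradient clipping protects stochastic gradient descent against heavy-tailed noise, but its schedules are usually tuned to the moment order $\alpha$. Chezhegov et al. (2026) gave a horizon-free schedule whose last iterate has error $\widetilde{\mathcal O}(K^{-2(\alpha-1)/(3\alpha)})$ with high probability, without assuming a bounded domain. They also introduced an unusual clipping rule: the largest permitted update shrinks like the inverse square root of the accumulated step-size. Peng et al. (2026) then showed that the best horizon-free exponent for known $\alpha$ is $2(\alpha-1)/(3\alpha-1)$.

A user, however, picks one schedule without knowing $\alpha$. Its performance is therefore a function of the true $\alpha$, which we call its *profile*. We determine how far the profile of Chezhegov et al. can be improved. Their exponent $1/3$ under finite variance can be raised only by losing convergence for some heavier tails.

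**Contributions.** All schedules below are deterministic, and exponents refer to confidence $1-K^{-3}$.

- **One instance against every schedule.** We construct a smooth convex function on $\mathbb R^2$, with an unbounded solution set, and one additive noise law for each $\alpha$. On this instance, every schedule with finite-variance exponent $r>0$ diverges almost surely if
$$1<\alpha<\alpha_*(r):=\frac{2-2r}{2-3r}.$$
The schedule need not be polynomial or monotone. The error is large at all late times, and uniform averaging does not help (Theorem 2 and Corollary 2).

- **Optimality of the clipping rule.** We compute the exact profile of a two-parameter family of polynomial schedules (Theorem 1). Every schedule with a positive finite-variance exponent is matched or beaten, at all $\alpha$ simultaneously, by the rule of Chezhegov et al. with some decay exponent $\beta\in[3/5,1)$. No member of this family dominates another (Corollary 1).

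- **The exact neighborhood at $\alpha=1$.** For $\beta\in(3/5,1]$ and uniformly integrable noise, the worst-case limiting error equals a geometric quantity $\Gamma(f)$. It does not depend on the noise level and can be infinite (Theorem 3).

## 2 NOTATION AND PROBLEM SETUP

**Notation.** Norms are Euclidean, $\mathrm{clip}(x,\lambda):=\min\{1,\lambda/\|x\|\}x$, and $\mathrm{clip}(0,\lambda):=0$. We write $\Delta_k:=f(x_k)-f^*$ and $\bar x_K:=\frac1K\sum_{k=1}^Kx_k$.

**Problem.** We minimize $f$ over $\mathbb R^d$. After rescaling, we may take the smoothness constant to be one.

**Assumption 1** (Objective). *The function $f$ is convex, has a $1$-Lipschitz gradient, and attains its minimum $f^*$ at some $x^*$.*

**Assumption 2** (Oracle). *For every $x$, the noise $n(x,\xi):=\nabla f(x,\xi)-\nabla f(x)$ satisfies $\mathbb E\,n(x,\xi)=0$ and $\mathbb E\|n(x,\xi)\|^\alpha\le\sigma^\alpha$.*

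A *schedule* is a pair of deterministic positive sequences $(\gamma_k,\lambda_k)_{k\ge0}$. With i.i.d. samples $\xi_k$, Clipped-SGD runs
$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k:=\mathrm{clip}(\nabla f(x_k,\xi_k),\lambda_k).$$
Put $S_k:=\sum_{i<k}\gamma_i$. For fixed input constants and $\beta\in(0,1]$, the schedule of Chezhegov et al. (2026, Theorem 1) satisfies
$$\gamma_k\le1,\qquad \gamma_k\asymp\frac{1}{k^\beta\ln k},\qquad \lambda_k\asymp\frac1{\gamma_k\sqrt{S_k\ln k}}\qquad(k\to\infty).\tag{1}$$
Thus $\lambda_k=k^{(3\beta-1)/2+o(1)}$. For a presumed moment order $\alpha_0$, they recommend $\beta=(2+\alpha_0)/(3\alpha_0)$. We treat $\beta$ as a free parameter.

**High-probability profiles.** An exponent $s\in\mathbb R$ is *attainable at $\alpha$* by a schedule if, for all $R,\sigma>0$, there is $K_0$ such that
$$\mathbb P\{\Delta_K>K^{-s}\}\le K^{-3}\qquad\text{for all }K\ge K_0\tag{2}$$
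on every instance satisfying Assumptions 1 and 2 with $\|x_0-x^*\|\le R$. The *profile* $\rho(\alpha)$ is the supremum of the attainable exponents. It is nondecreasing in $\alpha$ by Jensen's inequality.

The level $K^{-3}$ is the one Chezhegov et al. use to pass to expectations. By Borel–Cantelli, (2) implies that almost surely $\Delta_K\le K^{-s}$ for all large $K$.

## 3 RELATED WORKS

**Last-iterate bounds.** With a known horizon, Liu (2026) and Jiang et al. (2026) obtain the optimal exponent $(\alpha-1)/\alpha$. The closest work to ours is Peng et al. (2026), who settle the horizon-free exponent for known $\alpha$. Their lower bound also covers data-dependent schedules. It shows that a claimed faster rate is violated at some time, on an instance chosen for the given rule.

Our Lemma 3 is an elementary counterpart of their balance between progress and overshoot, and the bound $\rho(2)\le2/5$ recovers their exponent. What is new is the constraint linking different values of $\alpha$, and almost sure divergence on an instance that depends on neither the schedule nor the horizon.

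**Clipping bias and misspecification.** Koloskova et al. (2023) and Nekrasova et al. (2026) show that a constant clipping level leaves a nonzero error. In our example the bias can vanish polynomially while the error grows polynomially. On bounded domains, Fatkhullin et al. (2025) show that untuned averaged SGD converges in expectation for every $\alpha>1$. Carmon & Hinder (2024) and Khaled & Jin (2024) prove finite-horizon obstructions to adapting to an unknown distance and noise scale.

## 4 MAIN RESULTS

We begin with polynomial schedules. Proofs of the theorems are in Appendix B.

**Theorem 1.** *Let $0<r\le q<1-r$. Suppose that $\gamma_k\le1$, $\gamma_k=k^{r-1+o(1)}$ and $\lambda_k=k^{q+o(1)}$. Then, for every $\alpha\in(1,2]$,*
$$\rho(\alpha)=\min\{r,\;2(1-r-q),\;2q(\alpha-1)-r\}.$$

**The planar instance.** Let $\psi(u):=u/\ln(1/u)$, with $\psi(0):=0$, and define
$$C:=\{p\in\mathbb R^2:\ 0\le p_1\le e^{-2},\ -e^{-2}\le p_2\le-\psi(p_1)\},$$
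$$f_\circ(x):=\max_{p\in C}\left\{\langle p,x\rangle-\tfrac12\|p\|^2\right\}.\tag{3}$$
With $\ell=\ln(1/u)$, we have $\psi'(u)=\ell^{-1}+\ell^{-2}$. This increases in $u$, so $C$ is convex. The gradient of $f_\circ$ is the projection onto $C$, and $f_\circ\ge0=f_\circ(0)$. Hence Assumption 1 holds.

For $\alpha\in(1,2]$, let $Z$ satisfy
$$\mathbb P\{Z>t\}=\frac{(2/t)^\alpha}{(\log_2t)^2},\qquad t\ge2.$$
Let $\zeta$ equal $Z$ with probability $\pi:=1/(1+\mathbb EZ)$, and $-1$ otherwise. The oracle returns
$$\nabla f_\circ(x)+\zeta v,\qquad v:=(1,1).\tag{4}$$
Since $\mathbb E\zeta=0$ and $\mathbb EZ^\alpha<\infty$, Assumption 2 holds with some finite $\sigma$.

**Theorem 2.** *Consider any schedule for which $r\in(0,2/3)$ is attainable at $2$. Let $\alpha\in(1,2]$ satisfy $(\alpha-1)(2-3r)<2r$. Then, on the instance (3)–(4) and from any starting point, almost surely*
$$\min\{f_\circ(x_K),f_\circ(\bar x_K)\}\ge K^{\,r-(\alpha-1)(2-3r)-o(1)}\qquad(K\to\infty).$$

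To compare schedules, define
$$\rho_r(\alpha):=\min\{r,\;(\alpha-1)(2-3r)-r\}.$$

**Corollary 1.** *If a schedule has $r:=\rho(2)>0$, then $r\le2/5$ and $\rho(\alpha)\le\rho_r(\alpha)$ for all $\alpha\in(1,2]$. Conversely, for every $r\in(0,2/5]$, the schedule (1) with $\beta=1-r$ has profile exactly $\rho_r$.*

*Proof.* Take $0<s<\min\{\rho(2),2/3\}$. Theorem 2 and the Borel–Cantelli consequence of (2) give
$$\rho(\alpha)\le(\alpha-1)(2-3s)-s$$
whenever the right-hand side is below $s$. For $\alpha=2$ and $s>2/5$, this contradicts $\rho(2)>s$. Thus $r\le2/5$. Letting $s\uparrow r$ and using $\rho(\alpha)\le\rho(2)$ proves the first claim.

For the converse, apply Theorem 1 with $q=1-3r/2$. $\square$

**Corollary 2.** *If a schedule has $\rho(2)=r>0$ and $1<\alpha<\alpha_*(r)$, then $f_\circ(x_K)\to\infty$ and $f_\circ(\bar x_K)\to\infty$ almost surely on (3)–(4). For the schedule (1) with $\beta=1-r\in[3/5,1)$, and any $\alpha\in(1,2]$ with $\rho_r(\alpha)<r$, almost surely*
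$$f_\circ(x_K)=K^{-\rho_r(\alpha)+o(1)}.$$

*Proof.* Apply Theorem 2 along a sequence of exponents increasing to $r$. The condition $\alpha<\alpha_*(r)$ is equivalent to $\rho_r(\alpha)<0$. The matching upper bound for (1) follows from Corollary 1 and Borel–Cantelli. $\square$

The threshold $\alpha_*(r)$ is strictly increasing, so none of the profiles $\rho_r$ dominates another.

Table 1: Exact profiles of horizon-free schedules. Logarithmic factors are omitted.

| Schedule | $\gamma_k$ | $\lambda_k$ | Profile $\rho(\alpha)$ | Diverges for |
|---|---|---|---|---|
| Chezhegov et al. (2026), tuned to finite variance | $k^{-2/3}$ | $k^{1/2}$ | $\min\{1/3,\alpha-4/3\}$ | $\alpha<4/3$ |
| Peng et al. (2026), tuned to finite variance | $k^{-3/5}$ | $k^{2/5}$ | $(4\alpha-6)/5$ | $\alpha<3/2$ |
| Rule (1), $\beta=1-r\in[3/5,1)$ | $k^{r-1}$ | $k^{1-3r/2}$ | $\rho_r(\alpha)$ | $\alpha<\alpha_*(r)$ |

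**Remark 1.** The first schedule in Table 1 keeps its full exponent down to $\alpha=5/3$. Its exponent exceeds that of the second for every $\alpha<23/12$. More generally, the schedule that Chezhegov et al. recommend for $\alpha_0$ keeps its exponent down to $(2\alpha_0+1)/3$ and breaks down below $(\alpha_0+2)/3$.

### 4.1 PROOF SKETCH AND TECHNICAL NOVELTIES

**Speed forces bias.** Error $K^{-r}$ requires an accumulated step-size of order at least $K^r$. High confidence limits individual updates to order $K^{-r/2}$. Together, these force most of the step-size mass onto clipping levels below roughly $K^q$, where $q=1-3r/2$. Skewed noise with $\alpha$ moments then creates a bias of at least about $b=K^{-q(\alpha-1)}$.

**Geometry amplifies the bias.** The bias carries the iterate a distance of about $bK^r$ in a direction close to an edge of the solution set. Along the way, $f_\circ$ becomes too flat to pull the iterate back, and the error reaches about $b^2K^r$. The boundary $u/\ln(1/u)$ lets one function do this at every scale, losing only logarithmic factors.

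**The upper bound allows the iterates to escape.** The induction of Chezhegov et al. keeps the iterates within a logarithmic distance of $x^*$, which is false in our regime. We instead compare the run with gradient descent on windows that shrink geometrically towards $K$. Comparison with deterministic dynamics is classical (Benaïm, 1999), and shrinking windows appear in Jain et al. (2019).

### 4.2 THE ENDPOINT $\alpha=1$

Chezhegov et al. (2026, Remark 1) interpret their bound as convergence to a finite neighborhood when $\alpha\to1$. At $\beta=1$, that bound still contains a growing logarithm. We identify the actual neighborhood. Define
$$\Gamma(f):=\lim_{\varepsilon\downarrow0}\ \sup\{f(z)-f^*:\|\nabla f(z)\|\le\varepsilon\}\in[0,\infty],$$
$$\tau(\lambda):=\sup_x\mathbb E\left[\|n(x,\xi)\|\min\{1,\|n(x,\xi)\|/\lambda\}\right].$$
The condition $\Gamma(f)=0$ is the good asymptotic behavior of Auslender & Crouzeix (1989).

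The condition $\tau(\lambda)\to0$ expresses uniform integrability, and it holds for every integrable additive noise. It also holds under Assumption 2 with $\alpha\in(1,2]$, since then
$$\tau(\lambda)\le\sigma^\alpha\lambda^{1-\alpha}.\tag{5}$$

**Theorem 3.** *Let Assumption 1 hold. Suppose that $\gamma_k\le1$, $S_k\to\infty$, $\lambda_k\to\infty$ and $\gamma_k\lambda_k\ln(2+S_k)\to0$.*

*(a) If Assumption 2 holds with $\alpha=1$ and $\tau(\lambda)\to0$, then $\limsup_k\Delta_k\le\Gamma(f)$ almost surely.*

*(b) If also $\sum_k\gamma_k/\lambda_k<\infty$, then for every $x_0$ and $\sigma>0$ there is centered additive noise $\xi$ with $\mathbb E\|\xi\|\le\sigma$ for which $\limsup_k\Delta_k=\Gamma(f)$ almost surely.*

The schedule (1) meets all these conditions for $\beta\in(3/5,1]$.

**Remark 2.** We have $\Gamma(f_\circ)=\infty$. Indeed, for $0<u<e^{-2}$ and $t\ge0$, the gradient at $(u,-\psi(u))+t(\psi'(u),1)$ is $(u,-\psi(u))$, while the value is at least $tu/\ln^2(1/u)$. So the neighborhood need not be finite.

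**Remark 3.** If $d=1$ or the solution set is bounded, then $\Gamma(f)=0$. In both cases, each level set $\{f=f^*+\eta\}$ with $\eta>0$ lies within some distance $D_\eta$ of $x^*$. Convexity along rays from $x^*$ then gives $\|\nabla f\|\ge\eta/D_\eta$ wherever $f\ge f^*+\eta$. A divergent example for the schedules in Table 1 therefore needs both $d\ge2$ and an unbounded solution set.

**Remark 4.** The lower bound in (b) applies to any algorithm with the weak consistency property (H) of Appendix B.5. Its proof hides changes of the mean in rare events, as in Bahadur & Savage (1956) and Dembo & Peres (1994).

## 5 CONCLUSION

The clipping rule of Chezhegov et al. traces the exact trade-off between the finite-variance exponent of a deterministic schedule and its behavior under heavier tails. Every such schedule with a positive exponent diverges for some $\alpha>1$, and a single planar function exhibits this.

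**Limitations and future work.** Theorems 1 and 2 concern exponents and do not resolve logarithmic factors. Theorem 2 uses the confidence level in (2), and we make no claim for schedules that succeed only at a fixed confidence level. It also does not cover projections or data-dependent schedules. A natural next question is whether a data-dependent rule can attain the exponent $2(\alpha-1)/(3\alpha-1)$ for all $\alpha$ at once.

# A APPENDIX

## A.1 TECHNICAL DETAILS

**Additional notation.** Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. Put $c_\lambda(x):=\min\{1,\lambda/\|x\|\}$, with $c_\lambda(0):=1$, and define
$$a_k:=\mathbb E_k\,c_{\lambda_k}(\nabla f(x_k,\xi_k)),\qquad \eta_k:=a_k\gamma_k,$$
$$\theta_k^b:=\mathbb E_kg_k-a_k\nabla f(x_k),\qquad \theta_k^u:=g_k-\mathbb E_kg_k.$$
The update becomes
$$x_{k+1}=x_k-\eta_k\nabla f(x_k)-\gamma_k\theta_k^b-\gamma_k\theta_k^u.\tag{6}$$

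**Gradient descent.** We use the following standard facts for convex $1$-smooth $f$. They do not require a minimizer. For $\eta\in(0,1]$, the map $y\mapsto y-\eta\nabla f(y)$ is nonexpansive. If $y_{k+1}=y_k-\eta_k\nabla f(y_k)$ with $\eta_k\in(0,1]$, then
$$f(y_{k+1})\le f(y_k)-\tfrac{\eta_k}2\|\nabla f(y_k)\|^2,\qquad\|\nabla f(y_{k+1})\|\le\|\nabla f(y_k)\|,\tag{7}$$
$$f(y_n)-f(z)\le\frac{\|y_j-z\|^2}{2\sum_{k=j}^{n-1}\eta_k}\qquad\text{for all }z\text{ and }j<n.\tag{8}$$

**Freedman's inequality** (Freedman, 1975). Let a real martingale start at zero, have increments bounded in absolute value by $c$, and have total conditional variance at most $V$ up to time $n$. Then
$$\mathbb P\Big\{\max_{i\le n}|M_i|>t\Big\}\le2\exp\Big(-\frac{t^2}{2V+2ct/3}\Big).$$

# B MISSING PROOFS

We first prove three lemmas and analyze the planar instance. We then deduce the theorems.

## B.1 AUXILIARY LEMMAS

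**Lemma 1** (Clipping). *If the noise is centered and has first absolute moment at most $\sigma$, then*
$$\|\theta_k^b\|\le\tau(\lambda_k),\qquad\mathbb E_k\|\theta_k^u\|^2\le2\lambda_k\tau(\lambda_k),\qquad\frac{\lambda_k}{\lambda_k+\sigma+\|\nabla f(x_k)\|}\le a_k\le1.$$

*Proof.* Write $h=\nabla f(x_k)$, $n=n(x_k,\xi_k)$ and $\lambda=\lambda_k$. Since $n$ is centered,
$$\theta_k^b=\mathbb E_k[(c_\lambda(h+n)-c_\lambda(h))n].$$
The function $c_\lambda$ is $1/\lambda$-Lipschitz with values in $(0,1]$, which gives the first bound.

Clipping is the projection onto a ball of radius $\lambda$. Therefore
$$\mathbb E_k\|\theta_k^u\|^2\le\mathbb E_k\|g_k-\mathrm{clip}(h,\lambda)\|^2\le\mathbb E_k\min\{\|n\|,2\lambda\}^2\le2\lambda\tau(\lambda).$$
The last bound follows from $c_\lambda(x)\ge\lambda/(\lambda+\|x\|)$ and Jensen's inequality. $\square$

**Lemma 2** (Tracking). *Let $f$ be convex and $1$-smooth, let the noise be as in Lemma 1, and let $\gamma_k\le1$. Fix $j<n\le\infty$ and a number $s$ with $s\ge2\gamma_k\lambda_k$ for $j\le k<n$. Let $y_j$ be determined by $\xi_0,\dots,\xi_{j-1}$, and set $y_{k+1}=y_k-\eta_k\nabla f(y_k)$. Then, for each $t>0$, with probability at least $1-e^{-t}$,*
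$$\sup_{j\le k\le n}\|x_k-y_k\|\le\|x_j-y_j\|+3\sum_{k=j}^{n-1}\gamma_k\tau(\lambda_k)+(1+t)s.$$

*Proof.* We use an exponential supermartingale for a smoothed norm, in the spirit of Pinelis (1994). Put $e_k=x_k-y_k$ and $b_k=\gamma_k\tau(\lambda_k)$. By (6), we can write $e_{k+1}=u_k+w_k$, where $w_k=-\gamma_k\theta_k^u$ and $u_k$ is known before step $k$. Nonexpansiveness and Lemma 1 give
$$\|u_k\|\le\|e_k\|+b_k,\qquad\mathbb E_kw_k=0,\qquad\|w_k\|\le s,\qquad\mathbb E_k\|w_k\|^2\le sb_k.$$

Let $\varphi(e)=\sqrt{s^2+\|e\|^2}$. It is an increasing $1$-Lipschitz function of $\|e\|$, and $\nabla^2\varphi\preceq I/s$. Hence $\varphi(u_k)\le\varphi(e_k)+b_k$. Moreover, $Q=(\varphi(u_k+w_k)-\varphi(u_k))/s$ satisfies
$$|Q|\le1,\qquad\mathbb E_kQ\le\frac{b_k}{2s},\qquad\mathbb E_kQ^2\le\frac{b_k}s.$$
Since $e^Q\le1+Q+Q^2$, we get $\mathbb E_ke^Q\le e^{3b_k/(2s)}$. Thus
$$\exp\Big(\frac{\varphi(e_k)-\varphi(e_j)-3\sum_{i=j}^{k-1}b_i}{s}\Big)$$
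is a nonnegative supermartingale starting at one. Its supremum exceeds $e^t$ with probability at most $e^{-t}$. To finish, use $\|e\|\le\varphi(e)\le\|e\|+s$. $\square$

**Lemma 3** (Constraints on a fast schedule). *If $r>0$ is attainable at $2$, then for all large $k$ and $K$,*
$$\gamma_k\min\{\lambda_k,k\}\le2k^{-r/2},\qquad W_K:=\sum_{k<K}\gamma_k\min\{\lambda_k,1\}\ge\frac{K^r}{32}.$$

*Proof.* For the first bound, take $f(x)=x^2/2$ and $x_0=0$. Let the additive noise equal each of $\pm k$ with probability $1/(2k^2)$, and zero otherwise. Its variance is one. For $k\ge2$, the first nonzero sample occurs at step $k$ with probability
$$(1-k^{-2})^kk^{-2}>(k+1)^{-3}.$$
On this event, $\Delta_{k+1}=\frac12(\gamma_k\min\{\lambda_k,k\})^2$. By (2), this number is at most $(k+1)^{-r}$ for large $k$.

For the second bound, let $\varepsilon=8K^{-r}\le1/2$. Take $f'(x)=\mathrm{clip}(x,\varepsilon)$, $f(0)=0$ and $x_0=1$. The oracle returns $\mathrm{sign}(x)$ with probability $|f'(x)|$, and zero otherwise. It is unbiased and has variance at most one.

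The expected distance traveled by time $K$ is at most $\varepsilon W_K$. If $W_K<K^r/32$, Markov's inequality gives $x_K\ge1/2$ with probability at least $1/2$. On that event $\Delta_K\ge\varepsilon/4=2K^{-r}$, contradicting (2). $\square$

## B.2 DYNAMICS ON THE PLANAR INSTANCE

**Proposition 1.** *Let $\alpha\in(1,2]$ and $0<q(\alpha-1)<r$. Suppose that $\gamma_k\min\{\lambda_k,k\}=\mathcal O(k^{-\nu})$ for some $\nu>0$, and that for all large $K$,*
$$\sum_{k<K:\ \lambda_k\le K^q}\gamma_k\min\{\lambda_k,1\}\ \ge\ K^r\ \ge\sum_{k<K:\ \lambda_k>K^q}\gamma_k.\tag{9}$$
*Then there is $c>0$ such that on (3)–(4), almost surely for all large $K$,*
$$\min\{f_\circ(x_K),f_\circ(\bar x_K)\}\ge c\,K^{r-2q(\alpha-1)}/\ln^9K.$$

*Proof.* Write $x=(X,Y)$, $m_k=\min\{1,\lambda_k\}$ and $\Lambda_k=\max\{1,\lambda_k\}$. The letter $c$ denotes a positive deterministic constant that may change between occurrences. In pathwise estimates, constants in $\mathcal O(\cdot)$ may depend on the sample path but not on $n$ or $K$.

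**Step 1: the drift.** Let $h=\nabla f_\circ(x_k)$. Since $\|h\|\le\sqrt2e^{-2}$, we have $\|h-v\|\in[1,2]$, and $\|h+\zeta v\|\ge\zeta$ whenever $\zeta\ge2$. Therefore $\chi(\zeta):=c_{\lambda_k}(h+\zeta v)$ satisfies
$$\frac{m_k}2\le\chi(-1)\le m_k,\qquad\chi(\zeta)\le\chi(-1)\ \text{ for }\zeta\ge2,\qquad\chi(\zeta)\le\frac{m_k}4\ \text{ for }\zeta\ge4\Lambda_k.$$
It follows that
$$\mathbb E_kg_k=a_kh-\kappa_kv,\qquad0<a_k\le m_k,\tag{10}$$
where, using $\mathbb E\zeta=0$,
$$\kappa_k=\mathbb E_k[(\chi(-1)-\chi(\zeta))\zeta]\ge m_k\Lambda_k\,\mathbb P\{\zeta>4\Lambda_k\}=\frac{\pi2^{-\alpha}m_k\Lambda_k^{1-\alpha}}{\log_2^2(4\Lambda_k)}.\tag{11}$$

**Step 2: the fluctuations.** Call step $k$ *regular* if $\lambda_k\le k$. On the other steps, $\gamma_k=\mathcal O(k^{-1-\nu})$. Since $\mathbb E\|g_k\|$ is bounded, their total length $\sum\gamma_k\|g_k\|$ is finite almost surely. On regular steps, $\gamma_k\lambda_k$ is bounded.

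Summing over regular steps only, define
$$B_n:=\sum_{k<n}\gamma_km_k\Lambda_k^{1-\alpha},\qquad M_n:=\sum_{k<n}\gamma_k\theta_k^u.$$
The first inequality in (9) gives, for large $n$,
$$B_n\ge\tfrac12n^{r-q(\alpha-1)}.\tag{12}$$

If $\lambda_k\le1$, then $\mathbb E_k\|\theta_k^u\|^2\le\lambda_k^2$. Otherwise, Lemma 1 and (5) bound it by $2\sigma^\alpha\lambda_k^{2-\alpha}$. Hence $M_n$ has bounded increments, and its total conditional variance is at most a deterministic multiple of $B_n$. Apply Freedman's inequality to each coordinate, and use (12) and Borel–Cantelli. Almost surely, for all large $n$,
$$\max_{i\le n}\|M_i\|\le\sqrt{B_n}\,\ln n.\tag{13}$$

The second coordinate of $\nabla f_\circ$ is never positive. So (10) and (11) give
$$Y_n\ge\frac{cB_n}{\ln^2n}-\sqrt{B_n}\ln n-\mathcal O(1).$$
By (12), there is an almost surely finite $k_1$ such that, for all $n\ge k_1$, (13) holds and
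$$Y_n\ge cB_n/\ln^2n>0.\tag{14}$$

**Step 3: the geometry.** For large $K$, put
$$u:=\frac{K^{-q(\alpha-1)}}{\ln^5K},\qquad\ell:=\ln(1/u)\asymp\ln K,$$
and define the linear functions
$$T(x):=X-\psi'(u)Y,\qquad A(x):=X-Y/\ell=T(x)+Y/\ell^2.$$
Choosing $p=(u,-\psi(u))$ in (3) gives
$$f_\circ(x)\ge uA(x)-u^2.\tag{15}$$

We also claim that
$$Y\ge0\ \text{ and }\ T(x)<0\quad\Longrightarrow\quad T(\nabla f_\circ(x))\le2u.\tag{16}$$
Indeed, when $Y\ge0$, the objective in (3) increases in $p_2$. Its maximizer $p=\nabla f_\circ(x)$ therefore lies on the curve $(t,-\psi(t))$. Along this curve, the derivative of the objective is
$$X-\psi'(t)Y-t-\psi(t)\psi'(t).$$
For $t\ge u$, this is at most $T(x)<0$. Thus $p_1\le u$, and $T(p)=p_1+\psi'(u)\psi(p_1)\le2u$.

**Step 4: $T$ cannot become very negative.** Consider a regular step $k\in[k_1,K)$ with $T(x_k)<0$. Since $T(v)\ge1/4$, equations (10), (14) and (16) show that the conditional mean increment of $T$ is at least
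$$\gamma_k(\kappa_k/4-2m_ku).$$
If $\lambda_k\le K^q$, this is nonnegative for large $K$, by (11) and the choice of $u$. Otherwise it is at least $-2u\gamma_k$. By (9), these negative contributions have total size at most $2uK^r$.

Fix $n\in[k_1,K]$. Let $j$ be the last index in $[k_1,n]$ with $T(x_j)\ge0$, or let $j=k_1$ if there is none. Then $T(x_j)\ge-\mathcal O(1)$. Step $j$ and all nonregular steps together change $T$ by $\mathcal O(1)$. Every remaining step between $j$ and $n$ is covered by the preceding paragraph. Using $|T(x)|\le2\|x\|$ and (13), we obtain
$$T(x_n)\ge-\mathcal O(1)-4\sqrt{B_n}\ln K-2uK^r.\tag{17}$$

**Final bound.** Set $H:=K^{r-q(\alpha-1)}$, so that $uK^r=H/\ln^5K$. Combine (14) with (17), and absorb the square root by Young's inequality. For $k_1\le n\le K$, this gives
$$A(x_n)\ge\frac{cB_n}{\ln^4K}-\mathcal O(\ln^6K)-\frac{2H}{\ln^5K}.$$
For $n<k_1$, we have $A(x_n)\ge-\mathcal O(1)$. For $n\ge K/2$, (12) gives $B_n\ge cH$. Since $H$ grows polynomially and $A$ is linear, both $A(x_K)$ and $A(\bar x_K)$ are eventually at least $cH/\ln^4K$. Substituting into (15) proves the claim. $\square$

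## B.3 PROOF OF THEOREM 1

Put $b:=K^{-q(\alpha-1)}$ and $\omega:=K^{r+q-1}$. We first show that, with probability at least $1-K^{-3}$ for large $K$,
$$\Delta_K\le K^{o(1)}\left(K^{-r}+\omega^2+K^rb^2\right).\tag{18}$$
All $o(1)$ terms in this argument are deterministic and depend only on the schedule and on $\alpha,R,\sigma$. We apply Lemma 2 a total of $\mathcal O(\ln K)$ times, always with $t=\ln^2K$. The total failure probability is then eventually below $K^{-3}$, and we work on the event where all these applications succeed.

**Effective step-sizes.** Apply Lemma 2 on $[0,K]$ with $y_k\equiv x^*$. The sequence $\gamma_k\lambda_k$ is bounded, so (5) gives
$$\max_{k\le K}\|x_k-x^*\|\le K^{o(1)}(1+K^rb).\tag{19}$$
The same bound holds for $\|\nabla f(x_k)\|$. Since $\max\{0,r-q(\alpha-1)\}<q$, Lemma 1 yields $a_k\ge1/3$ for $k\in[K/2,K]$ and large $K$.

**Windows.** Let $N_i:=2^i\lceil K^{1-r}\rceil$, and let $I$ be the largest index with $N_I\le K/2$. Then $2^I\asymp K^r$. Put $j_i:=K-N_i$ for $0\le i\le I$, and $j_{-1}:=K$. Over the window $[j_i,j_{i-1})$, both $\sum\gamma_k$ and $\sum\eta_k$ equal $2^iK^{o(1)}$, uniformly in $i$.

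Run gradient descent with steps $\eta_k$ across this window, starting from $x_{j_i}$, and call its endpoint $z_{i-1}$. Set $z_I:=x^*$. Lemma 2 gives
$$\|x_{j_{i-1}}-z_{i-1}\|\le K^{o(1)}(2^ib+\omega),\qquad0\le i\le I.\tag{20}$$
Using $z_i$ as the comparator in (8), we get
$$f(z_{i-1})-f(z_i)\le K^{o(1)}2^{-i}\|x_{j_i}-z_i\|^2.$$
For $i<I$, (20) bounds this by $K^{o(1)}(2^ib^2+2^{-i}\omega^2)$. For $i=I$, (19) bounds it by $K^{o(1)}(K^{-r}+K^rb^2)$. Summing over $i$ bounds $f(z_{-1})-f^*$ by the right-hand side of (18).

Finally, smoothness and $\|\nabla f(z)\|^2\le2(f(z)-f^*)$ imply
$$\Delta_K\le2(f(z_{-1})-f^*)+\|x_K-z_{-1}\|^2.$$
Together with (20) at $i=0$, this proves (18). Hence $\rho(\alpha)$ is at least the stated minimum.

**Sharpness.** Here $W_K=K^{r+o(1)}$ and $\gamma_k\min\{\lambda_k,k\}=k^{r+q-1+o(1)}$. Lemma 3 therefore gives
$$\rho(\alpha)\le\rho(2)\le\min\{r,2(1-r-q)\}.$$
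If $q(\alpha-1)\ge r$, the third term in the minimum is at least $r$, and we are done. Otherwise, Proposition 1 applies with $(r-\varepsilon,q+\varepsilon)$ for small $\varepsilon>0$, because the right-hand sum in (9) is eventually empty. Comparing its conclusion with (2) through Borel–Cantelli and letting $\varepsilon\downarrow0$ gives $\rho(\alpha)\le2q(\alpha-1)-r$. $\square$

## B.4 PROOF OF THEOREM 2

For $0<\varepsilon<r/2$, put $r':=r-\varepsilon$ and $q:=1-3r/2+2\varepsilon$. By hypothesis, $0<q(\alpha-1)<r'$ when $\varepsilon$ is small.

Lemma 3 gives the first condition of Proposition 1 with $\nu=r/2$. It also shows that, for large $k$ with $\lambda_k>K^q$,
$$\gamma_k\le2k^{-r/2}(K^{-q}+k^{-1}).$$
Consequently,
$$\sum_{k<K:\ \lambda_k>K^q}\gamma_k=\mathcal O(K^{1-r/2-q}+1)=\mathcal O(K^{r-2\varepsilon}).$$
Since $W_K\ge K^r/32$, both inequalities in (9) hold with $r'$ in place of $r$. Apply Proposition 1 and let $\varepsilon\downarrow0$ along a sequence. $\square$

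## B.5 PROOF OF THEOREM 3

**Part (a).** We may assume that $\Gamma(f)<\infty$. Fix $\Gamma'>\Gamma(f)$, and choose $\varepsilon\in(0,1]$ such that $\|\nabla f(z)\|\le\varepsilon$ implies $f(z)-f^*\le\Gamma'$.

Split time into consecutive windows $[j_i,j_{i+1})$, $i\ge0$, each with $1\le\sum\gamma_k\le2$. Then $S_k\ge i$ in window $i$. Apply Lemma 2 there with $y_{j_i}=x_{j_i}$ and $t=2\ln(i+2)$. By the hypotheses and Borel–Cantelli, there are numbers $e_i\to0$ such that, almost surely for all large $i$, we have $\|x_k-y_k\|\le e_i$ for $j_i\le k\le j_{i+1}$.

For large $i$, Lemma 1 then gives $a_k\ge1/(2+\|\nabla f(y_k)\|)$. Let $y$ be the endpoint of gradient descent in window $i$, and put $G=\|\nabla f(y)\|$. By (7) and smoothness,
$$f(y)\le f(x_{j_i})-\frac{G^2}{2(2+G)},\qquad f(x_{j_{i+1}})\le f(y)+Ge_i+\frac{e_i^2}2.$$
If $G>\varepsilon$, the net decrease is at least $G(\varepsilon/6-e_i)-e_i^2/2$, which eventually exceeds $\varepsilon^2/12$. If $G\le\varepsilon$, then $\Delta_{j_{i+1}}\le\Gamma'+o(1)$. Hence
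$$\Delta_{j_{i+1}}\le\max\{\Delta_{j_i}-\varepsilon^2/12,\ \Gamma'+o(1)\},$$
and so $\limsup_i\Delta_{j_i}\le\Gamma'$.

Within window $i$, we have $f(y_k)\le f(x_{j_i})$ and $\|\nabla f(y_k)\|^2\le2\Delta_{j_i}$. Thus $\Delta_k\le\Delta_{j_i}+o(1)$. Letting $\Gamma'\downarrow\Gamma(f)$ proves (a).

**Part (b): consistency under bounded noise.** We first verify the following property.

> **(H)** For every $\mu\in\mathbb R^d$ and every bounded centered additive noise, the run on $F=f-\langle\mu,\cdot\rangle$ satisfies $\liminf_kF(x_k)=\inf F$ almost surely. The infimum may be $-\infty$.

For bounded noise, $\tau(\lambda)=\mathcal O(1/\lambda)$, so $\sum_k\gamma_k\tau(\lambda_k)<\infty$. Apply Lemma 2 to $F$ on $[j,\infty)$, with $y_j=x_j$, $s=2\sup_{k\ge j}\gamma_k\lambda_k$ and $t=s^{-1/2}$. There are numbers $e_j\to0$ such that $\sup_{k\ge j}\|x_k-y_k\|\le e_j$ with probability tending to one.

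On this event, (7) shows that $\nabla F(x_k)$ is bounded. Lemma 1 gives $a_k\to1$, so $\sum\eta_k=\infty$, and (8) yields $F(y_k)\to\inf F$. If the infimum is $-\infty$, then $F(x_k)\to-\infty$ as well. Otherwise $\nabla F(y_k)\to0$, and $\limsup_kF(x_k)\le\inf F+e_j^2/2$. Letting $j\to\infty$ proves (H).

**Part (b): construction of the noise.** By the definition of $\Gamma(f)$, there are points $z_j$, $j\ge1$, such that, with $\mu_j:=2\nabla f(z_j)$,
$$\sum_j\|\mu_j\|\le\sigma/4,\qquad\liminf_j\,(f(z_j)-f^*)\ge\Gamma(f).$$
Put $F_j:=f-\langle\mu_j,\cdot\rangle$. If $F_j(x)\le F_j(z_j)+1/j$, convexity gives
$$f(x)-f(z_j)\le2\langle\nabla f(z_j),x-z_j\rangle+\tfrac1j\le2(f(x)-f(z_j))+\tfrac1j.$$
Therefore
$$F_j(x)\le F_j(z_j)+1/j\quad\Longrightarrow\quad f(x)\ge f(z_j)-1/j.\tag{21}$$

Let $I_j$ be independent Bernoulli variables with parameters $p_j$, chosen below, and define
$$\xi:=\sum_{j\ge1}(\mu_j-\mu_{j+1})(I_j/p_j-1).$$
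The series converges almost surely and in $L^1$. Its sum is centered, and $\mathbb E\|\xi\|\le4\sum_j\|\mu_j\|\le\sigma$. Let $\xi^{(j)}$ be the sum of the first $j-1$ terms, which is bounded and centered. Whenever $I_i=0$ for all $i\ge j$, we have $\xi=\xi^{(j)}-\mu_j$.

We choose the parameters recursively. Given $p_1,\dots,p_{j-1}$, consider the run on $F_j$ with noise $\xi^{(j)}$. By (H), there is an integer $K_j\ge K_{j-1}$, with $K_0:=1$, such that with probability at least $1-2^{-j}$ some $k\in[j,K_j]$ satisfies $F_j(x_k)\le F_j(z_j)+1/j$. Set $p_j:=2^{-j}/K_j$.

Couple this run with the run on $f$ with noise $\xi$ by using the same Bernoulli variables. The two runs agree through time $K_j$, except with probability at most
$$K_j\sum_{i\ge j}p_i\le2^{1-j}.$$
By (21) and Borel–Cantelli, almost surely for every large $j$, the run on $f$ has an index $k\ge j$ with $f(x_k)\ge f(z_j)-1/j$. Thus $\limsup_k\Delta_k\ge\Gamma(f)$, and part (a) gives equality. $\square$
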